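# A SHORT CONVERGENCE PROOF FOR A MODIFIED DAI-YUAN SCHEME FOR MONOTONE NONLINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem for the modified Dai-Yuan projection scheme of Waziri, Ahmed, Halilu and Awwal. If the mapping is continuous and monotone on $\mathbf R^n$ and has a zero in the closed convex constraint set, then every infinite sequence generated by the scheme converges to such a zero. The proof needs no sufficient descent lemma, no Lipschitz constant and no analysis of rejected steps. It uses instead the sign of one inner product, which the projection step supplies. It also covers the admissible parameter value $\mu=\frac14$, at which sufficient descent can fail.

*2020 Mathematics Subject Classification.* 65H10, 90C56.

*Key words and phrases.* Monotone equations, projection method, Dai-Yuan method, convex constraint, global convergence.

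## 1. Introduction

This paper concerns the constrained system

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

in which $\Omega\subset\mathbf R^n$ is nonempty, closed and convex, and $F:\mathbf R^n\to\mathbf R^n$ is monotone:

$$(F(x)-F(y))^T(x-y)\ge0,\qquad \forall x,y\in\mathbf R^n. \tag{2}$$

Many derivative-free methods for (1) pair a conjugate gradient (CG) direction with the hyperplane projection step of Solodov and Svaiter [9]. Building on Xue et al. [11] and Yuan et al. [12], Waziri et al. [10] obtained such a scheme, called MDDYM, from the Dai-Yuan (DY) method [1]. Their main result [10, Theorem 3.6] states that if $F$ is also Lipschitz continuous and (1) has a solution, then the generated sequence satisfies

$$\liminf_{k\to\infty}\|F(x_k)\|=0. \tag{3}$$

Their proof passes through five lemmas. The first is the sufficient descent condition for the search directions $d_k$,

$$F(x_k)^Td_k\le-\psi\|F(x_k)\|^2,\qquad \psi>0. \tag{4}$$

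The constant obtained is $\psi=1-\frac1{4\mu}$, where $\mu\ge\frac14$ is a parameter of the scheme. That argument therefore leaves out $\mu=\frac14$.

Several authors have analyzed whole classes of projection schemes. Gonçalves and Menezes [3] gave a framework based on safeguarded directions and approximate projections. Ou and Li [7] gave a unified analysis which, in the form recalled in [5, Section 2], yields convergence for continuous monotone $F$ when (1) is solvable, (4) holds and $\|d_k\|\le C\|F(x_k)\|$. Kimiaei et al. [6] obtain descent by enforcing an angle condition. The shortest proofs of this kind known to us are those of Jin et al. [5, Lemma 4.2 and Theorem 4.1] and Hamiss et al. [4, Lemma 9 and Theorem 1], written for related schemes. Assuming that (3) fails, they use (4) to show that the steplengths tend to zero. They then take limits in the last rejected step of the line search and contradict (4).

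Our aim is to prove the theorem of [10] without (4). The MDDYM direction is $-F(x_k)$ plus a nonnegative multiple of the previous step. Because that step comes from a projection, its inner product with the value of $F$ that produced it is nonpositive. This gives descent at every cluster point, which is all that the convergence proof needs. For continuous monotone $F$ and solvable (1), we obtain convergence of every infinite run to a solution, for all $\mu\ge0$. When $\mu>\frac14$, this conclusion can also be derived from [7] by verifying the two conditions on $d_k$, so in that range our contribution is the simpler proof.

The individual tools are classical. The distance inequality (12) below, and its use to pass from a subsequence to the whole sequence, come from the analysis of Solodov and Svaiter [9]. Obtaining descent from a nonnegative CG parameter and the sign of an inner product is familiar in unconstrained minimization; see Gilbert and Nocedal [2]. So is the fact that a strictly acceptable Armijo step remains acceptable nearby; see Polak [8]. What we have not seen elsewhere is the use of the projection step to supply that sign and so remove (4).

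Section 2 fixes the notation and assumptions. Section 3 states the scheme and contains the entire proof. Section 4 compares the proof with earlier ones and discusses when the steps of the scheme are defined. Section 5 concludes.

## 2. Preliminaries

We use the Euclidean norm and write $F_k=F(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k$. In addition to (2), we assume:

**(i).** Problem (1) has a solution.

**(ii).** $F$ is continuous on $\mathbf R^n$.

Assumption (ii) is weaker than the Lipschitz continuity required in [10].

Let $P_\Omega(u)$ be the point of $\Omega$ nearest to $u$. For all $u\in\mathbf R^n$ and $v\in\Omega$,

$$\|P_\Omega(u)-u\|\le\|v-u\|,\qquad \|P_\Omega(u)-v\|\le\|u-v\|. \tag{5}$$

The first inequality is the definition of $P_\Omega$, and the second is its nonexpansiveness.

## 3. Modified DY Method and Global Convergence

The search directions of [10] are

$$d_0=-F_0,\qquad d_k=-F_k+\beta_ks_{k-1}\quad(k\ge1), \tag{6}$$

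where

$$\beta_k=\frac{\|F_k\|^2}{\Phi_k}-\min\left\{\frac{\|F_k\|^2}{\Phi_k},\ \frac{\mu\|F_k\|^2}{\Phi_k^2}F_k^Ts_{k-1}\right\} \tag{7}$$

and

$$\Phi_k=\max\left\{\theta\|F_k\|\|s_{k-1}\|,\ \ s_{k-1}^Ty_{k-1}+\bar m\|F_k\|\|s_{k-1}\|,\ \ \frac{\mu\|F_k\|^2}{F_k^Ty_{k-1}}\right\}. \tag{8}$$

**Algorithm 1** (MDDYM [10]).

**Step 0:** Take $x_0\in\Omega$, $\epsilon\ge0$, $\gamma,\rho,\theta\in(0,1)$, $\eta,\bar m>0$ and $\mu\ge0$. Put $k=0$.

**Step 1:** Stop if $\|F_k\|\le\epsilon$. Otherwise compute $d_k$ from (6)–(8).

**Step 2:** Put $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest trial step $a\in\{\gamma,\gamma\rho,\gamma\rho^2,\dots\}$ such that

$$-F(x_k+ad_k)^Td_k\ge\eta a\|F(x_k+ad_k)\|\|d_k\|^2. \tag{9}$$

**Step 3:** Stop if $z_k\in\Omega$ and $\|F(z_k)\|\le\epsilon$. Otherwise put

$$\lambda_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2},\qquad p_k=\lambda_kF(z_k),\qquad x_{k+1}=P_\Omega(x_k-p_k). \tag{10}$$

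**Step 4:** Increase $k$ by one and return to Step 1.

In [10] the parameters are restricted to $\epsilon>0$ and $\mu\ge\frac14$, and $\gamma,z_k,\lambda_k$ are called $\beta,\bar z_k,\bar\mu_k$. The letter $F$ is missing from the numerator in Step 3 there; we have restored it from [10, (11)].

Like (3), the results below concern an *infinite run*, that is, one in which every step is defined and no stopping test is met. The first lemma records all that we need from (7) and (8).

**Lemma 3.1.** *In an infinite run, $\beta_k\ge0$ and $\|d_k\|\le(1+\theta^{-1}+\mu\theta^{-2})\|F_k\|$ for all $k\ge1$.*

*Proof.* By (8), $r:=\|F_k\|\|s_{k-1}\|/\Phi_k\le\theta^{-1}$. Formula (7) reads

$$\beta_k=\frac{\|F_k\|^2}{\Phi_k}\max\left\{0,\ 1-\mu\frac{F_k^Ts_{k-1}}{\Phi_k}\right\}\ge0. \tag{11}$$

Hence $\beta_k\|s_{k-1}\|\le r(1+\mu r)\|F_k\|$ by the Cauchy-Schwarz inequality, and (6) gives the bound. □

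The second lemma does not depend on how the directions are chosen.

**Lemma 3.2.** *Let $F$ be monotone and let $\bar x$ be any solution of (1). In an infinite run, $\|x_k-\bar x\|$ is nonincreasing, and*

$$z_k-x_k\to0,\qquad s_k\to0,\qquad F(z_k)^Ts_k\le0\quad\forall k\ge0.$$

*Proof.* Multiplying (9) by $a=\alpha_k$ shows that $\lambda_k\ge0$ and $\|p_k\|\ge\eta\|x_k-z_k\|^2$. We have $p_k^T(x_k-z_k)=\|p_k\|^2$ by (10), and $p_k^T(z_k-\bar x)\ge0$ by (2). Adding these gives $p_k^T(x_k-\bar x)\ge\|p_k\|^2$, so by the second inequality in (5),

$$\|x_{k+1}-\bar x\|^2\le\|x_k-p_k-\bar x\|^2\le\|x_k-\bar x\|^2-\|p_k\|^2. \tag{12}$$

Thus $\sum_k\|p_k\|^2<\infty$, whence $p_k\to0$ and $z_k-x_k\to0$.

Since $x_k\in\Omega$, the first inequality in (5) gives $\|s_k+p_k\|\le\|p_k\|$. Therefore $s_k\to0$ and, on squaring,

$$2\lambda_kF(z_k)^Ts_k\le-\|s_k\|^2. \tag{13}$$

As $\lambda_k\ge0$, either $s_k=0$ or $F(z_k)^Ts_k<0$. □

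We can now prove the main result.

**Theorem 3.3.** *Let $F$ be monotone and let Assumptions (i) and (ii) hold. In every infinite run of Algorithm 1, $\{x_k\}$ converges to a solution of (1). In particular $\|F_k\|\to0$, so (3) holds.*

*Proof.* By the two lemmas and the continuity of $F$, the sequence $\{(x_k,d_k)\}$ is bounded. Let it converge to $(x,d)$ along an infinite index set $K$. By Lemma 3.2, $z_{k-1}\to x$ along $K$ as well. The signs in the two lemmas give

$$F(z_{k-1})^T(d_k+F_k)=\beta_kF(z_{k-1})^Ts_{k-1}\le0,$$

and in the limit along $K$,

$$-F(x)^Td\ge\|F(x)\|^2. \tag{14}$$

Suppose that $F(x)\ne0$. By (14), $d\neq0$ and the strict inequality

$$-F(x+ad)^Td>\eta a\|F(x+ad)\|\|d\|^2$$

holds at $a=0$. By continuity it holds at some trial step $a=\gamma\rho^i$, which we fix. By continuity again, this $a$ satisfies (9) for all large $k\in K$. For these $k$ we have $\alpha_k\ge a$, so

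$$\|z_k-x_k\|\ge a\|d_k\|\to a\|d\|>0,$$

contrary to Lemma 3.2.

Hence $F(x)=0$, and $x\in\Omega$ because $\Omega$ is closed. By Lemma 3.2 with $\bar x=x$, the sequence $\|x_k-x\|$ is nonincreasing. It tends to zero along $K$, so $x_k\to x$. □

This contains [10, Theorem 3.6] for every choice of parameters allowed there. For a tolerance $\epsilon>0$, it means that no run is infinite.

## 4. Discussion

Nothing in this section is used in the proof of Theorem 3.3.

### 4.1. Comparison with earlier proofs

Table 1 compares our proof with the original one and with the argument of [4, 5], as it would be applied to MDDYM. Our only additional ingredient is (13), which follows directly from the definition of a nearest point.

**Table 1.** Ingredients of the three proofs

| Ingredient | Proof in [10] | Argument of [4, 5] | Section 3 |
|---|---|---|---|
| Distance inequality | Lemma 3.4 | used | (12) |
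| Upper bound on $d_k$ | Lemma 3.5, four cases | used | one estimate |
| Sufficient descent (4) | Lemma 3.1, two cases | used twice | not used |
| Rejected step $\alpha_k/\rho$ | Lemma 3.3 | used | not used |
| Lipschitz constant | used | not used | not used |
| Sign of $F(z_k)^Ts_k$ | not used | not used | (13) |
| Range covered | $\mu>\frac14$ | $\mu>\frac14$ | $\mu\ge0$ |

The proof applies unchanged to any parameter with $\beta_k\ge0$ and $\beta_k\|s_{k-1}\|\le C\|F_k\|$, however large the constant $C$ is.

We have taken $s_k=x_{k+1}-x_k$, as defined in [10, Section 2], although the proof of [10, Lemma 3.5] identifies $s_k$ with $\alpha_kd_k$. Theorem 3.3 also holds if $\alpha_{k-1}d_{k-1}$ replaces $s_{k-1}$ in (6)–(8). The proofs of both lemmas are unaffected, and the required sign $F(z_k)^T(\alpha_kd_k)\le0$ follows from (9).

### 4.2. When the steps are defined

Let $\mu>\frac14$ and $F_k\ne0$. For $k\ge1$, put $t=F_k^Ts_{k-1}/\Phi_k$. From (11) and $t-\mu t^2\le\frac1{4\mu}$ we get

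$$-F_k^Td_k=\|F_k\|^2\bigl(1-t\max\{0,1-\mu t\}\bigr)\ge\Bigl(1-\frac1{4\mu}\Bigr)\|F_k\|^2>0,$$

while $-F_0^Td_0=\|F_0\|^2$. So (9) holds strictly for small $a$, and Step 2 terminates. If (10) is then carried out, $d_k\ne0$ gives $p_k\neq0$, and (12) gives $s_k\ne0$. Thus $\Phi_{k+1}>0$ unless $F_{k+1}=0$.

Two possible zero denominators remain, and neither is treated in [10]. If $F_k^Ty_{k-1}=0$, one may omit the third entry of (8). If $F$ vanishes at a trial point outside $\Omega$, one may reject that trial step. Our proof allows both conventions, since it uses only the first entry of (8), and $F\neq0$ at any trial point where (9) is strict. With these conventions, every run with $\mu>\frac14$ either meets a stopping test or is infinite.

At $\mu=\frac14$, both (4) and the line search can fail.

**Example 4.1.** Let $F(u,v,w)=(-6v,6u,0)$ and $\Omega=\{(u,v,w):u+v+w=1\}$. The mapping is linear and skew-symmetric, hence monotone and Lipschitz continuous, and $(0,0,1)$ solves (1). Take $x_0=(1,0,0)$, $\gamma=\rho=\frac12$, $\eta=\frac1{10}$, $\mu=\frac14$ and $\epsilon<1$.

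The first trial step is accepted, since $36\ge10.8\sqrt{10}$. It gives

$$z_0=(1,-3,0),\quad x_1=(0.5,\,0.1,\,0.4),\quad s_0=(-0.5,\,0.1,\,0.4),\quad F_1=(-0.6,\,3,\,0).$$

Here $F_1^Ts_0=0.6$, $s_0^Ty_0=0$ and $F_1^Ty_0<0$. These values do not depend on $\theta$ or $\bar m$, so we may choose $\theta=\bar m=0.3/(\|F_1\|\|s_0\|)\approx0.151$. Then

$$\Phi_1=0.3,\qquad \beta_1=15.6,\qquad d_1=(-7.2,\,-1.44,\,6.24),\qquad F_1^Td_1=0.$$

Thus (4) fails at $k=1$. By skew-symmetry, the left side of (9) is zero for every $a$. For $a>0$ the right side vanishes only at $a=\frac5{72}$, which is not a trial step. Hence Step 2 does not terminate.

At $\mu=\frac14$, therefore, the existence of the generated sequence must be understood as a hypothesis, both in [10, Theorem 3.6] and in Theorem 3.3.

## 5. Conclusion

For a continuous monotone system on $\mathbf R^n$ with a solution in the closed convex constraint set, every infinite run of the MDDYM scheme converges to a solution. The proof uses only that the CG parameter is nonnegative and that the directions are bounded. The condition $\mu>\frac14$ ensures that each line search terminates, but the convergence argument does not need it.
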